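# Which Neural Networks Can Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Xiu (2025) proved that Ridge, unlike Lasso, improves on the zero predictor when signals are weak. For neural networks their evidence is numerical. We develop the theory for ReLU networks in which every layer is trained. When dimension and sample size are proportional, we classify all fixed architectures with a non-negligible $\ell_1$ or $\ell_2$ penalty. Exactly one class beats zero: networks with one hidden layer and an $\ell_2$ penalty. For every other class, each local minimizer is either zero or far worse than zero. We then derive the precise error of the successful network. It attains the fraction $\pi/(2\pi-2)\approx73.3\%$ of Ridge's out-of-sample $R^2$ when covariates far outnumber observations, and an explicit fraction of about $66.1\%$ in the opposite limit. The second constant comes from the ground states of a spherical spin glass.

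**Keywords:** Weak Signals, Neural Networks, Weight Decay, Depth, Precise Error

## 1 Introduction

Many economic datasets have numerous covariates that together explain very little. Shen and Xiu (2025) study a regime in which always predicting zero is Bayes optimal to first order, and ask which methods beat it at the next order. Ridge does and Lasso does not. In their simulations, a one-hidden-layer network succeeds with an $\ell_2$ penalty and does worse with an $\ell_1$ penalty.

The linear theory does not explain this finding. An $\ell_2$ penalty on both layers of a ReLU network is equivalent to a Lasso penalty on its neurons (Neyshabur et al., 2015; Bach, 2017). One might therefore expect that network to fail as well. It is also unclear what additional layers do, and how much accuracy a network gives up relative to Ridge.

We answer these questions for Gaussian covariates. The table gives the classification. Its first row is due to Shen and Xiu (2025).

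| Hidden layers | $\ell_1$ penalty | $\ell_2$ penalty |
|---|---|---|
| None | no gain | optimal gain |
| One | no gain | a fraction of the optimal gain |
| Two or more | no gain | no gain |

The shallow $\ell_2$ network succeeds because its output can be shrunk continuously to zero, and because the first neurons it selects all correlate with the Bayes predictor. The other networks cannot shrink in this way. Their output jumps from zero to a size that overwhelms the signal.

Our paper relates to precise error analysis for trained networks. Erba et al. (2025) treat quadratic activations. Montanari and Urbani (2025) study training by dynamical mean field theory, and Montanari and Zhou (2026) characterize errors attainable by iterative algorithms. These analyses describe the leading order of the error, at which a successful weak-signal predictor is indistinguishable from zero. The higher-order results of Wang et al. (2020) and Shen and Xiu (2025) concern linear predictors.

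We use several existing ideas. Ziyin and Ueda (2023) showed that weight decay causes a discontinuous transition in deep linear networks. Two-neuron solutions for orthogonal inputs appear in Boursier et al. (2022). Our spin glass argument uses the ground state formula of Chen and Sen (2017), the Hessian ascent of Subag (2021), and conditioning in the style of Bolthausen (2014). The basis we construct resembles the tree basis of Jones and Pesenti (2024).

Section 2 states the results and Section 3 concludes. Appendix A proves the main results, and Appendix B contains technical lemmas.

**Notation:** We write $\sigma(a)=a^+=\max(a,0)$ and $a^-=(-a)^+$, applied entrywise, and $\sigma_w(x)=\sigma(w^\top x)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_q$ is the entrywise $\ell_q$ norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal N(0,\mathbb I_p))$, and a subscript $n$ denotes their sample versions. The constant $C$ may change between occurrences. "W.p.a.1" means with probability approaching one.

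## 2 Theoretical Results

### 2.1 Model Setup

We observe $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$. The regression function is $f_0(x)=\beta_0^\top x$.

**Assumption 1.** *The entries of $X$ and $\varepsilon$ are i.i.d. $\mathcal N(0,1)$, and $\beta_0\sim\mathcal N(0,\tau p^{-1}\mathbb I)$ is independent of them.*

**Assumption 2.** *As $n,p\to\infty$, we have $s_n:=\tau(1+n/p)\to0$ and $n\tau\to\infty$.*

### 2.2 Predictors

A network with $L\ge2$ weight layers, and hence $L-1$ hidden layers, computes
$$f(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$
For $q\in\{1,2\}$, the training objective is
$$\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\frac{\lambda_n}{q}\sum_{l=1}^L\|W_l\|_q^q.\tag{1}$$
We write $\hat f$ for any global minimizer, selected as a measurable function of the data. The tuning parameter $\lambda_n>0$ may depend on the data.

We call $(q,L)=(2,2)$ the *shallow $\ell_2$ network*, and denote its width by $k$. It equals zero exactly when $\lambda_n\ge\bar\lambda_n:=\max_{\|w\|=1}|\langle y,\sigma_w\rangle_n|$. As with a Lasso path, we index tunings by their distance from this threshold:
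$$\lambda_n(t)=\bar\lambda_n-t\,s_n\sqrt{p/n}.\tag{2}$$

### 2.3 Relative Prediction Error

Following Shen and Xiu (2025), define
$$\Delta(f)=pn^{-1}\tau^{-2}\left(\|f-f_0\|^2-\|f_0\|^2\right).$$
A predictor beats zero when $\Delta<0$. Its out-of-sample $R^2$ is $-\Delta\,n\tau^2p^{-1}(1+o_{\rm P}(1))$. Put $\theta_n=n\tau/p$ and $\zeta=X^\top y/\sqrt{np}$. The usual posterior-mean decomposition takes the following form.

**Proposition 1.** *Under Assumptions 1 and 2, $\|\zeta\|\xrightarrow{\rm P}1$. Every predictor $f=\sqrt{p/n}\,F$ computed from $(X,y)$ satisfies*
$$\Delta(f)=\theta_n^{-2}\|F\|^2-2\theta_n^{-1}\langle F,\zeta^\top x\rangle+o_{\rm P}(\theta_n^{-1}\|F\|).\tag{3}$$

Thus $\Delta\ge-1-o_{\rm P}(1)$, and the optimal Ridge attains $-1$. So $-\Delta$ measures a predictor's out-of-sample $R^2$ as a fraction of Ridge's.

### 2.4 Analysis of the Shallow $\ell_2$ Network

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $p/n\to c\in(0,\infty)$, and $(q,L)=(2,2)$.*

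*(i) There is $t_0>0$, depending only on $c$, with the following property. For each $t\in(0,t_0)$ and any sequence of widths $k\ge1$, the tuning $\lambda_n(t)$ gives $\Delta(\hat f)\le-t_0t$ w.p.a.1.*

*(ii) For fixed $k$ there is $\delta>0$, depending only on $c$ and $k$, such that every tuning bounded below by a positive constant gives $\Delta(\hat f)\ge-1+\delta$ w.p.a.1.*

The network therefore gains at the same order as Ridge, even with one neuron. The reason is the identity $\sigma(a)=a/2+|a|/2$. The best neuron fits the sample strictly better than the even part of any neuron can. Its linear part must supply the difference, which forces it to correlate with $\zeta^\top x$.

### 2.5 Why Deep Networks and $\ell_1$ Networks Fail

Call $(W_1,\dots,W_L)$ *balanced* if, for each $l$, the derivative of (1) along $W_l\mapsto aW_l$ vanishes at $a=1$. Every local minimizer is balanced. Set $\pi_n=1$ if $q=2$, and $\pi_n=p^{-1/(2L)}$ if $q=1$. At $\lambda_n\asymp\pi_n$, a dense neuron with output of order one incurs a penalty of order one.

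**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $p/n\to c\in(0,\infty)$. Fix the depth and the hidden widths, with $(q,L)\ne(2,2)$. For every $\lambda_*>0$ there is $\delta>0$ such that, w.p.a.1, simultaneously for all $\lambda_n\ge\lambda_*\pi_n$, every balanced network satisfies*
$$f=0\qquad\text{or}\qquad\Delta(f)\ge\delta\tau^{-2}.\tag{4}$$
*If $c>1$ and all hidden widths are at least two, then (4) holds for global minimizers simultaneously for all $\lambda_n>0$.*

Because the statement is simultaneous, even an oracle choice of tuning and local minimizer in this range cannot beat zero. Adding a second hidden layer destroys the gain in Theorem 1.

Multiplying the output by $a$ multiplies the smallest achievable penalty by $a^{q/L}$. When $q<L$, small outputs are too expensive to be balanced. This shows that a nonzero fit is large in sample. The main work is to show that it is also large out of sample, although the network has a number of parameters proportional to $n$.

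### 2.6 Precise Error and Out-of-Sample $R^2$

We now determine the gain of the shallow $\ell_2$ network at both extremes of $p/n$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $p/n\to\infty$, $n\tau^2\to\infty$, $(q,L)=(2,2)$, and $k\ge2$. If $(\bar\lambda_n-\lambda_n)^+\sqrt{n/p}\,/s_n\xrightarrow{\rm P}t\in[0,\infty]$, then*
$$\Delta(\hat f)\xrightarrow{\rm P}(1-1/\pi)\,t^2-\sqrt2\,t,$$
*where the limit is $+\infty$ for $t=\infty$. The best limit over all tunings is $-\pi/(2\pi-2)\approx-0.7335$.*

Here the network collapses asymptotically to two orthogonal neurons, one for the positive outcomes and one for the negative outcomes. Their linear parts add up to the Ridge direction. Their even parts contribute only noise.

For the opposite limit, let $\vartheta,\omega\in(0,\pi/2)$ be the unique solutions of
$$(\pi-\vartheta)\tan\vartheta=1,\qquad\cos\omega=\omega\sin\vartheta,$$
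and set
$$\gamma=\sqrt{2\pi\sin\vartheta}\approx1.4541,\qquad\nu=\frac{1/\sin\vartheta-\sin\omega+\omega\cos\omega}{4\pi}\approx0.19978.$$

**Theorem 4.** *Suppose that $p\to\infty$, $p/n\to0$, $(q,L)=(2,2)$, and $k\to\infty$. There is a sequence $\delta_n\to0$, depending only on the sequences $p$ and $k$, with the following property. If Assumptions 1 and 2 hold and $s_n\ge\delta_n$, then for each fixed $t>0$ the tuning $\lambda_n(t)$ gives*
$$\Delta(\hat f)\xrightarrow{\rm P}\frac{t^2-\gamma t/2}{\nu}.$$
*The minimum over $t$ is $-\gamma^2/(16\nu)\approx-0.6615$.*

In this limit many neurons of each sign fit the sample almost equally well. They share a common component of squared length $\cos\vartheta\approx0.94$. A wide network averages out their remaining components, but it cannot remove the noise in the common one.

Sparsity of $\beta_0$ plays no role when $q=2$. If ties are broken in a rotation-equivariant way, the law of $\Delta(\hat f)$ depends on $\beta_0$ only through its length. Changing that length from $\sqrt\tau(1+O_{\rm P}(p^{-1/2}))$ to $\sqrt\tau$ changes the law of the data by a Kullback–Leibler divergence of $O_{\rm P}(\theta_n)=o_{\rm P}(1)$. The results for $q=2$ therefore hold for every deterministic $\beta_0$ with $\|\beta_0\|^2=\tau$.

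## 3 Conclusion

Whether a penalized network learns weak signals depends on its penalty and its depth together. One hidden layer with an $\ell_2$ penalty succeeds, and retains about two thirds to three quarters of Ridge's gain in the two limits we solve. The other fixed architectures fail.

Our results concern Gaussian covariates and networks without biases, and they do not cover early stopping. We have not determined the precise limit for $0<c<\infty$ or a rate for $\delta_n$. Theorem 2 leaves open growing widths, as well as penalties $\lambda_n=o(\pi_n)$ when $c\le1$.

## A Mathematical Proofs

We repeatedly use $\|X\|=O_{\rm P}(\sqrt n+\sqrt p)$. Given $X$, the vector $y$ is $\mathcal N(0,\Sigma)$, where $\Sigma=\mathbb I+\tau p^{-1}XX^\top$ satisfies $\|\Sigma-\mathbb I\|=O_{\rm P}(s_n)$.

### A.1 Proof of Proposition 1

Given $X$, the quadratic form $\|\zeta\|^2$ has mean $1+o_{\rm P}(1)$ and variance $O_{\rm P}(1/n+1/p)$. The posterior of $\beta_0$ is Gaussian, with covariance at most $\tau p^{-1}\mathbb I$ and mean
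$$(X^\top X+p\tau^{-1}\mathbb I)^{-1}X^\top y=\tau\sqrt{n/p}\,(\zeta+o_{\rm P}(1)).$$
The vector $b=\mathbb E_x[xf(x)]$ is a function of the data, and $\|b\|\le\|f\|$. Since $n\tau\to\infty$, we have $\sqrt{\tau/p}=o(\tau\sqrt{n/p})$. Hence
$$\langle f,f_0\rangle=b^\top\beta_0=\tau\sqrt{n/p}\,\big(b^\top\zeta+o_{\rm P}(\|f\|)\big).$$
Expanding $\Delta$ gives (3). □

### A.2 A Reformulation of the Shallow Network

Represent a network by $\mu=\sum_ja_j\delta_{w_j}$, with unit vectors $w_j$. Write $|\mu|=\sum_j|a_j|$, $F_\mu=\sum_ja_j\sigma_{w_j}$, and $\mu(g)=\sum_ja_jg(w_j)$. Define
$$h(w)=\frac{y^\top\sigma(Xw)}{\sqrt{np}},\qquad\bar\ell=\max_{\|w\|=1}|h(w)|,\qquad\eta=\bar\ell-\lambda_n\sqrt{n/p}.$$
The tuning (2) corresponds to $\eta=ts_n$.

Rescaling a neuron reduces its penalty $(a^2+\|w\|^2)/2$ to $|a|\|w\|$. Therefore $\hat f=\sqrt{p/n}\,F_{\hat\mu}$, where $\hat\mu$ maximizes
$$J(\mu)=\mu(h)-(\bar\ell-\eta)|\mu|-\tfrac12\|F_\mu\|_n^2$$
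over networks with at most $k$ atoms.

The *deficit* of $\mu$ is $d(\mu)=\bar\ell|\mu|-\mu(h)$. It is a sum of nonnegative terms, one for each atom. Write $M=|\hat\mu|$ and $\hat F=F_{\hat\mu}$. Optimality under multiplication by a scalar gives
$$\|\hat F\|_n^2=2J(\hat\mu)=\eta M-d(\hat\mu),\qquad\text{so}\qquad d(\hat\mu)\le\eta M.\tag{A1}$$

### A.3 Proof of Theorem 1

We work on the event of Lemma 2, whose constant is $b$, together with $\|X\|\le C\sqrt n$, $\|y\|_n\le2$, and $\|\zeta\|\le1+b$.

(i) A single neuron maximizing $|h|$ gives $J(\hat\mu)\ge\eta^2/C$. Since $\|\hat F\|_n\le CM$, (A1) yields $M\ge\eta/C$. Conversely,
$$(\bar\ell-\eta)M\le\hat\mu(h)\le C\|\hat F\|_n\le C\sqrt{\eta M},$$
so $M\le C\eta$. Thus $z=M/\theta_n$ lies in $[t/C,Ct]$. By Lemma 2 and $\eta\to0$,
$$\langle\hat F,\zeta^\top x\rangle=\hat\mu(\zeta^\top w/2)\ge(\bar\ell-\eta-1/2-b)M\ge bM.$$
As $\|\hat F\|\le M$, (3) gives $\Delta\le z^2-(2b-o_{\rm P}(1))z$. For small $t$ this is at most $-bt/C$ w.p.a.1.

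(ii) We claim that there is $\delta_1>0$ such that every $\mu$ with at most $k$ atoms and $d(\mu)\le\delta_1|\mu|$ has an even part of norm at least $\delta_1|\mu|$.

Otherwise there is a sequence with $|\mu|=1$ whose deficits and even parts tend to zero. Pass to a subsequence along which the weights and the Gram matrix of the $w_j$ converge. In the limit, $\sum_ja_j|w_j^\top x|=0$ on $\mathbb R^k$. Functions $|w^\top x|$ associated with distinct lines are linearly independent. So some pair has $a_i>0>a_j$ and $w_j=\pm w_i$ in the limit.

The vanishing deficit gives $h(w_i)-h(w_j)\ge1+6b-o(1)$. But $h$ is $C$-Lipschitz and $h(w)-h(-w)=\zeta^\top w\le1+b$. This contradiction proves the claim.

If $\eta\le\delta_1$, the claim and (A1) show that the linear part of $\hat F$ has norm at most $(1-\delta_1^2)^{1/2}\|\hat F\|$. Then (3) gives $\Delta\ge-1+\delta_1^2-o_{\rm P}(1)$.

If $\eta>\delta_1$, then $J(\hat\mu)$, and hence $\langle y,\hat f\rangle_n$, is bounded below. The weights are bounded because $\lambda_n$ is bounded below, and $\|\hat f\|_n\le\|y\|_n$. Lemma 3(b) then bounds $\|\hat f\|$ below, so $\Delta>0$ w.p.a.1. □

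### A.4 Proof of Theorem 2

Balance means that, for every $l$,
$$u:=\langle y,f\rangle_n-\|f\|_n^2=\lambda_n\|W_l\|_q^q.$$
On the event $\|y\|_n\le2$, this gives $\|f\|_n\le2$ and $u\le1$. If $u=0$, then $f=0$. Suppose that $u>0$.

At each $x$ we have $f(x)=g^\top x$, where $g^\top=W_LD_{L-1}\cdots D_1W_1$ and the $D_l$ are diagonal with entries in $\{0,1\}$. The number $K$ of such vectors is fixed by the architecture. Each satisfies $\|g\|_q\le(u/\lambda_n)^{L/q}$. In the notation of Lemma 3, it follows that $f\in\mathcal P(K,a)$ with $a=(u/\lambda_*)^{L/q}$.

If $q=2$ and $L\ge3$, then $u\le2\|f\|_n\le C(u/\lambda_*)^{L/2}$. If $q=1$, then either $u>\lambda_*$, or Lemma 3(a) gives $u\le C(u/\lambda_*)^{3L/5}$. Both exponents exceed one. Hence $u\ge u_0$ for a constant $u_0>0$.

Thus $\langle y,f\rangle_n\ge u_0$ and $f\in\mathcal P(K,\lambda_*^{-L/q})$. Lemma 3(b) bounds $\|f\|$ below by a positive constant. Since $\|f_0\|\xrightarrow{\rm P}0$, (4) follows.

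Now suppose that $c>1$. The minimum-norm linear interpolator $\tilde\beta$ satisfies $\|\tilde\beta\|\le C$ w.p.a.1. The identity $\tilde\beta^\top x=\sigma(\tilde\beta^\top x)-\sigma(-\tilde\beta^\top x)$ realizes it by a network of width two. After rescaling, this network has $\|W_l\|_q^q\le C/\pi_n$ for all $l$.

Comparing objectives, a global minimizer obeys the same bound on its weights and has $\|y-\hat f\|_n^2\le C\lambda_n/\pi_n$. For $\lambda_n<\lambda_*\pi_n$ with $\lambda_*$ small, we obtain $\hat f\in\mathcal P(K,C)$ and $\langle y,\hat f\rangle_n\ge1/4$. Lemma 3(b) applies again. □

### A.5 Proof of Theorem 3

Let $Y=y/\sqrt n$, so that $\|Y^\pm\|\xrightarrow{\rm P}2^{-1/2}$. We also have $\|XX^\top/p-\mathbb I\|\xrightarrow{\rm P}0$. The unit vectors $w_\pm\propto X^\top Y^\pm$ therefore satisfy
$$w_+^\top w_-=o_{\rm P}(1),\qquad w_+-w_-=\sqrt2\,\zeta+o_{\rm P}(1).$$

With $v=Xw/\sqrt p$, we have $\pm h(w)\le(Y^\pm)^\top\sigma(v)$ and $\|v\|\le1+o_{\rm P}(1)$. It follows that $\max(\pm h)\xrightarrow{\rm P}2^{-1/2}$. Near equality in Cauchy–Schwarz shows that every near-maximizer of $\pm h$ satisfies
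$$v=\sqrt2\,Y^\pm+o_{\rm P}(1),\qquad w=w_\pm+o_{\rm P}(1).\tag{A2}$$
Given $X$, the two maxima have the same law. By Gaussian concentration they differ by $O_{\rm P}(n^{-1/2})=o_{\rm P}(\tau)$.

Put $A_j=(p/n)a_j$, $A=\sum_j|A_j|$, and $\Phi=\sum_jA_j\sigma(Xw_j/\sqrt p)$. Since $Y^\top\Phi\le\bar\ell A$,
$$\frac pnJ=Y^\top\Phi-(\bar\ell-\eta)A-\frac{\|\Phi\|^2}2\le\frac{\eta^2\|Y\|^2}{2\bar\ell^2}-\frac12\Big\|\Phi-\frac\eta{\bar\ell}Y\Big\|^2.$$

Suppose that $t>0$. Placing weights $A_j=\pm\eta$ on the maximizers of $\pm h$ gives $(p/n)J=\eta^2(1+o_{\rm P}(1))$. The optimum must therefore have $\Phi=\sqrt2\,\eta Y+o_{\rm P}(\eta)$.

Two neurons with $Xw\propto\Phi^\pm$ reproduce $\Phi$ exactly. Optimality thus implies
$$A\le(1+o_{\rm P}(1))(\|\Phi^+\|+\|\Phi^-\|)=2\eta(1+o_{\rm P}(1)).$$
The rescaled deficit $\bar\ell A-Y^\top\Phi$ is consequently $o_{\rm P}(\eta)$. All but $o_{\rm P}(\eta)$ of the weight then lies on neurons satisfying (A2). The expression for $\Phi$ shows that each sign carries weight $\eta(1+o_{\rm P}(1))$. Hence, in $L^2$,
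$$\hat F/\theta_n=(\eta/\tau)\big(\sigma_{w_+}-\sigma_{w_-}+o_{\rm P}(1)\big).$$
The difference of the two neurons has squared norm $1-1/\pi+o_{\rm P}(1)$. Its inner product with $\zeta^\top x$ is $2^{-1/2}+o_{\rm P}(1)$. Since $s_n/\tau\to1$, (3) gives the result.

If $t=0$, then $(\bar\ell-\eta)A\le\|Y\|\|\Phi\|$ and $\|\Phi\|^2\le\eta A$ give $A\le C\eta^+=o_{\rm P}(\tau)$. So $\Delta\xrightarrow{\rm P}0$. □

### A.6 Proof of Theorem 4

Write $y=\Sigma^{1/2}z$, where $z$ is standard Gaussian and independent of $X$. Let $h_0,\zeta_0,\bar\ell_0$ be the versions of $h,\zeta,\bar\ell$ with $z$ in place of $y$. Their law does not depend on $\tau$. Take $\mu_n$ from Lemma 7(c), and choose $\delta_n\to0$ so that $\bar\ell_0-\mu_n(h_0)=o_{\rm P}(\delta_n)$.

We have $\Sigma^{1/2}-\mathbb I=XBX^\top$ with $nB=(\theta_n/2)(\mathbb I+o_{\rm P}(1))$ in spectral norm. By (B1), $X^\top\sigma(Xw)/n=w/2+o_{\rm P}(1)$ uniformly in $w$. Hence $\zeta=\zeta_0+o_{\rm P}(1)$ and, uniformly in $w$,
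$$h(w)=h_0(w)+\theta_n\big(\zeta_0^\top w/4+o_{\rm P}(1)\big).$$

Apply Lemma 7(b) to the signed maximizer of $|h|$ and to $\mu_n$. Since $s_n/\theta_n\to1$ and $s_n\ge\delta_n$,
$$\bar\ell\le\bar\ell_0+\theta_n\gamma/8+o_{\rm P}(\theta_n),\qquad\mu_n(h)=\bar\ell_0+\theta_n\gamma/8+o_{\rm P}(\theta_n).$$
Thus $d(\mu_n)=o_{\rm P}(\eta)$. Optimizing over multiples of $\mu_n$ and using (B1) gives
$$J(\hat\mu)\ge\eta^2\big(1/(2\nu)-o_{\rm P}(1)\big).$$

By (A1), Lemma 7(b) also applies to $\hat\mu/M$. With $N=\|\hat F\|^2/M^2$, it yields
$$N\ge\nu-o_{\rm P}(1),\qquad\langle\hat F,\zeta^\top x\rangle=M\big(\gamma/4+o_{\rm P}(1)\big).$$
Moreover, $J(\hat\mu)\le\eta M-(N+o_{\rm P}(1))M^2/2$. The two bounds on $J(\hat\mu)$ force $N\xrightarrow{\rm P}\nu$ and $M/\eta\xrightarrow{\rm P}1/\nu$. Substitution into (3) completes the proof. □

## B Technical Lemmas and Their Proofs

The first lemma is Theorem 1 of Chen and Sen (2017). We write $\Gamma(a)$ for their $L-\int_0^a\alpha$.

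**Lemma 1.** *Let $\chi$ be a polynomial with nonnegative coefficients and $\chi(0)=\chi'(0)=0$. Let $H$ be a centered Gaussian field on the unit sphere of $\mathbb R^p$ with covariance $\chi(w^\top w')/p$. If $\|g\|=b$, then $\max_w\{H(w)+g^\top w\}$ converges in probability to*
$$\min_\Gamma\ \frac12\Big[b^2\Gamma(0)+\int_0^1\big(\chi''\Gamma+1/\Gamma\big)\Big].$$
*The minimum is over positive, continuous, concave, nonincreasing functions on $[0,1]$.*

The next two lemmas assume Assumptions 1 and 2 and $p/n\to c\in(0,\infty)$.

**Lemma 2.** *There is $b>0$, depending only on $c$, such that w.p.a.1*
$$\max_{\|w\|=1}|h(w)-\zeta^\top w/2|\le1/2+b\qquad\text{and}\qquad\bar\ell\ge1/2+3b.$$

*Proof.* The field in the first inequality is $y^\top|Xw|/(2\sqrt{np})$. Given $X$, the Sudakov–Fernique inequality bounds its expected maximum by $\|\Sigma\|^{1/2}\|X\|_2/(2\sqrt{np})=1/2+o_{\rm P}(1)$. Symmetry and Gaussian concentration give the first inequality for every $b>0$.

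For the second, replace $y$ by $\varepsilon$, which changes $h$ uniformly by $O_{\rm P}(\sqrt\tau)$. Split the columns of $X$ into halves $X_1,X_2$. Suppose that $U_j$ is independent of $X_j$ and $\|U_j\|^2/n\to1$. Put $w_j=X_j^\top U_j/\|X_j^\top U_j\|$. Decomposing $X_j$ along $U_j$ gives
$$X_jw_j=\sqrt{c/2}\,U_j+G_j+o_{\rm P}(\sqrt n),$$
where $G_j$ is standard Gaussian and independent of the variables used to form $U_j$.

Take $U_1=\varepsilon$ and $U_2=u(\varepsilon,G_1)$ entrywise, where $\mathbb Eu^2=1$. At $w=(w_1,w_2)/\sqrt2$, the quantity $\sqrt c\,h(w)$ converges to
$$I(u)=\mathbb E\Big[\varepsilon\,\sigma\Big(\tfrac{\sqrt c}2(\varepsilon+u)+\tfrac{G_1+G_2}{\sqrt2}\Big)\Big],$$
where the variables are now scalar. Stein's identity gives $I(\varepsilon)=\sqrt c/2$.

The gradient of $I$ at $u=\varepsilon$ is proportional to $\varepsilon\,{\rm P}(\sqrt{2c}\,\varepsilon+G_1+G_2>0\mid\varepsilon,G_1)$. This is not a multiple of $\varepsilon$. Hence some $u$ of unit norm has $I(u)>\sqrt c/2$. □

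Let $\mathcal P(K,a)$ be the class of continuous functions $f$ for which there are $g_1,\dots,g_K$, with $\|g_j\|_1\le a\sqrt p$, such that $f(x)\in\{g_j^\top x:j\le K\}$ for every $x$.

**Lemma 3.** *Fix $K$.*

*(a) W.p.a.1, for all $a\in(0,1]$ and $f\in\mathcal P(K,a)$, we have $\langle y,f\rangle_n-\|f\|_n^2\le Ca^{3/5}$.*

*(b) For all $a,\epsilon>0$ there is $\delta>0$ such that, w.p.a.1, every $f\in\mathcal P(K,a)$ with $\|f\|_n\le2$ and $\|f\|<\delta$ satisfies $\langle y,f\rangle_n<\epsilon$.*

*Proof.* Removing the $m$ largest entries of a vector $g$ leaves a vector of length at most $\|g\|_1/\sqrt m$. We use this fact in both parts.

(a) If $a^{2/3}p<1$, then $\|g_j\|\le a^{2/3}$ and the bound is immediate. Otherwise let $m=\lceil a^{2/3}p\rceil$.

By Ovchinnikov (2002), $f(x)=\max_i\min_{j\in S_i}g_j^\top x$ for some index sets $S_i$. Define $\tilde f$ by the same formula, keeping only the $m$ largest entries $\tilde g_j$ of each $g_j$. Then $\|f-\tilde f\|_n\le Ca^{2/3}$.

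Fix the supports of the $\tilde g_j$ and the orderings of the values $\tilde g_j^\top x_i$ at each observation. The vector $(\tilde f(x_i))_i$ then lies in a subspace of dimension at most $Km$ that depends only on $X$. By Sauer's lemma, there are at most $\exp(Cm\log(ep/m))$ such choices. Since $\|\Sigma\|\le2$ w.p.a.1, a chi-squared tail bound and a union bound give, for all $m$ simultaneously,
$$\langle y,\tilde f\rangle_n\le C\sqrt{(m/n)\log(ep/m)}\;\|\tilde f\|_n.$$
Maximizing over $\|f\|_n$ gives $\langle y,f\rangle_n-\|f\|_n^2\le Ca^{2/3}\log(e/a)\le Ca^{3/5}$.

(b) Fix a small $\kappa>0$. We first show that, w.p.a.1, every unit vector $v$ with $\|v\|_1\le\kappa\sqrt p$ satisfies
$$\#\{i:|v^\top x_i|\le\kappa\}\le C\kappa^{1/4}n.$$
Write $v=v_1+v_2$, where $v_1$ is $\lceil\kappa p\rceil$-sparse and $\|v_2\|\le\sqrt\kappa$. At most $C\sqrt\kappa\,n$ observations have $|v_2^\top x_i|>\kappa^{1/4}$. The slab $|v_1^\top x|\le2\kappa^{1/4}$ has probability at most $C\kappa^{1/4}$. By the Vapnik–Chervonenkis inequality, its sample frequency differs from its probability by at most $C\sqrt{\kappa\log(e/\kappa)}$, uniformly in $v_1$. This proves the bound.

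Let $B=\max(a,2)/\kappa$, and call $g_j$ *large* if $\|g_j\|>B$. Let $P$ be the projection on the span of the $g_j$, so that $f(x)=f(Px)$. Call observation $i$ *regular* if $\|Px_i\|\le1/\kappa$ and $|g_j^\top x_i|>\kappa\|g_j\|$ for every large $g_j$. By the preceding bound and $\sum_i\|Px_i\|^2\le K\|X\|^2$, at most $C\kappa^{1/4}n$ observations are irregular.

Suppose that $i$ is regular and $|f(x_i)|\ge\kappa$. Consider the ball of radius $\kappa/(2B)$ about $Px_i$ in the range of $P$. On this ball every large piece has absolute value at least one. Hence $\min(|f|,1)$ is $B$-Lipschitz there, and $|f|\ge\kappa/2$ throughout the ball. The ball has dimension at most $K$ and its center has norm at most $1/\kappa$. Its Gaussian measure is therefore bounded below, so $\|f\|\ge\delta$ for some $\delta=\delta(K,a,\kappa)>0$.

Consequently, $\|f\|<\delta$ implies $|f(x_i)|<\kappa$ at every regular observation. Since $n^{-1}\sum_iy_i^4\le C$ w.p.a.1, Hölder's inequality gives $\langle y,f\rangle_n\le2\kappa+C\kappa^{1/16}$. It remains to take $\kappa$ small. □

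The remaining lemmas concern $p/n\to0$. For unit vectors, $\langle\sigma_w,\sigma_{w'}\rangle=\xi(w^\top w')$, where
$$\xi(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi},\qquad\xi'(\rho)=\frac{\pi-\arccos\rho}{2\pi},\qquad\xi''(\rho)=\frac1{2\pi\sqrt{1-\rho^2}}.$$
Bernstein's inequality on a net of size $e^{O(p)}$, together with $\|X\|=O_{\rm P}(\sqrt n)$, gives
$$\sup_{\|w\|=\|w'\|=1}\big|\langle\sigma_w,\sigma_{w'}\rangle_n-\xi(w^\top w')\big|\xrightarrow{\rm P}0.\tag{B1}$$

Put $\rho_0=\cos\vartheta$ and $r_0=-\cos\omega$. The definitions in Section 2.6 say that
$$\gamma^2\xi'(\rho_0)=\rho_0,\qquad\gamma^2\xi''(\rho_0)=1,\qquad r_0=-\gamma^2\xi'(r_0),\qquad\nu=\frac{\xi(\rho_0)-\xi(r_0)}2.$$
The function $\Gamma=\min\{\gamma,(\xi'')^{-1/2}\}$ is concave and nonincreasing on $[0,1]$. Define
$$\ell_*=\frac12\Big[\gamma\xi'(0)+\int_0^1\big(\xi''\Gamma+1/\Gamma\big)\Big]=\frac{\rho_0}\gamma+\int_{\rho_0}^1\sqrt{\xi''}.\tag{B2}$$

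For a finitely supported multi-index $\alpha$, let $\kappa_\alpha=(\xi^{(|\alpha|+1)}(0)/\alpha!)^{1/2}$. This is positive exactly when $|\alpha|$ is zero or odd. List these multi-indices as $\alpha(1),\alpha(2),\dots$ in nondecreasing order of $\sum_jj\alpha_j$. Then $\Lambda_i(u):=\kappa_{\alpha(i)}u^{\alpha(i)}$ depends only on $u_1,\dots,u_{i-1}$. The multinomial theorem gives, on the unit ball of $\ell^2$,
$$\sum_i\Lambda_i(u)\Lambda_i(u')=\xi'(u^\top u').\tag{B3}$$

Define two sequences recursively by $m_i^\pm=\pm\gamma\Lambda_i(m^\pm)$. Their entries are nonzero and agree up to sign. By (B3) and induction on partial sums, $\|m^\pm\|^2\le\rho_0$, and $\|m^\pm\|^2$ is a fixed point of $\gamma^2\xi'$. This map is strictly convex on $[0,1]$ and tangent to the diagonal at $\rho_0$. Likewise, $(m^+)^\top m^-$ solves $r=-\gamma^2\xi'(r)$, which has a unique root. Hence
$$\|m^\pm\|^2=\rho_0,\qquad(m^+)^\top m^-=r_0.\tag{B4}$$

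Let $\xi_D$ be the Taylor polynomial of $\xi$ of degree $D\ge2$. With i.i.d. standard Gaussian $G_\alpha$, define a field on $\mathbb R^p$ by
$$H_D(w)=p^{-1/2}\sum_{|\alpha|\le D}\big(\xi^{(|\alpha|)}(0)/\alpha!\big)^{1/2}G_\alpha w^\alpha.$$
Its covariance is $\xi_D(w^\top w')/p$, so it has this representation in every orthonormal basis. Its linear term is $Z^\top w/2$, where $Z\sim\mathcal N(0,\mathbb I/p)$. By a net argument, its derivatives on the unit ball are bounded in operator norm by a constant $C_D$ w.p.a.1.

**Lemma 4.** *Fix $I\ge0$ and $D>\max_{i\le I}|\alpha(i)|$, and write $\Lambda^I=(\Lambda_1,\dots,\Lambda_I)$. One can construct successively random orthonormal vectors $e_1=Z/\|Z\|,e_2,\dots,e_I$ with the following properties, where $E=(e_1,\dots,e_I)$.*

*(a) Uniformly over $\|v\|\le1$, $H_D(Ev)=v^\top\Lambda^I(v)+o_{\rm P}(1)$.*

*(b) Uniformly over unit vectors $w$ for which $v=E^\top w$ satisfies $\|\Lambda^I(v)\|^2\le\xi'(\rho_0)$,*
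$$\pm H_D(w)\le\ell_*-\frac{\|v\mp\gamma\Lambda^I(v)\|^2}{2\gamma}+o_{\rm P}(1).$$

*Proof.* Suppose that $e_1,\dots,e_i$ have been constructed. For $z$ orthogonal to them, expand
$$H_D\Big(\sum_{j\le i}v_je_j+z\Big)=P_i(v)+\sum_\alpha\kappa_\alpha v^\alpha Z_\alpha^\top z+R_i(v,z).$$
The sum is over multi-indices in $i$ variables with $|\alpha|<D$ and $\kappa_\alpha>0$. The vectors $Z_\alpha$ are orthogonal to $e_1,\dots,e_i$, and $R_i$ collects the terms of degree at least two in $z$. We maintain three properties.

1. Given everything revealed so far, including $P_i$ and the $Z_\alpha$, the coefficients of $R_i$ are independent Gaussians with their original variances.
2. The vectors $Z_{\alpha(1)},\dots,Z_{\alpha(i)}$ vanish, and the others have Gram matrix $\mathbb I+o_{\rm P}(1)$.
3. $P_i(v)=v^\top\Lambda^i(v)+o_{\rm P}(1)$, coefficient by coefficient.

They hold for $i=0$. Let $e_{i+1}$ be the normalization of $Z_{\alpha(i+1)}$. This vector has already been revealed. By rotation invariance, the coefficients of $R_i$ remain independent in a basis containing it.

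Now separate the $e_{i+1}$ coordinate from $z$. Monomials of $R_i$ with no remaining $z$ variable add $O_{\rm P}(p^{-1/2})$ to $P_{i+1}$. Those linear in the remaining variables supply new vectors $Z_\alpha$, which are conditionally independent Gaussians with covariance $\mathbb I/p$ on the orthogonal complement. The other monomials form $R_{i+1}$.

The old vectors are projected off $e_{i+1}$. This removes $Z_{\alpha(i+1)}$, changes the others by $o_{\rm P}(1)$, and adds $v_{i+1}\Lambda_{i+1}(v)+o_{\rm P}(1)$ to $P_{i+1}$. The induction is complete, and (a) follows.

For (b), fix $v$ with $\rho=\|v\|^2<1$, and put $Q=\|\Lambda^I(v)\|^2$. By property 2, the coefficient of the term linear in $z$ has squared length $\xi_D'(\rho)-Q+o_{\rm P}(1)$. Conditionally, $R_I(v,\cdot)$ has covariance
$$p^{-1}\big[\xi_D(\rho+z^\top z')-\xi_D(\rho)-\xi_D'(\rho)z^\top z'\big].$$

Apply Lemma 1 to the unit vector $z/\sqrt{1-\rho}$, with trial function $a\mapsto\{\Gamma(\rho+(1-\rho)a)+\epsilon\}/(1-\rho)$. Use $\xi_D'\le\xi'$ and $\xi_D''\le\xi''$, and let $\epsilon\downarrow0$. This gives
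$$\max_{\|w\|=1,\;E^\top w=v}\pm H_D(w)\le\pm v^\top\Lambda^I(v)+\frac12\Big[\Gamma(\rho)(\xi'(\rho)-Q)+\int_\rho^1\big(\xi''\Gamma+1/\Gamma\big)\Big]+o_{\rm P}(1).$$
For $\rho=1$, the same bound follows from (a).

Recall that $\Gamma$ equals $\gamma$ on $[0,\rho_0]$ and then decreases. Since $Q\le\xi'(\rho_0)$,
$$\Gamma(\rho)(\xi'(\rho)-Q)\le\gamma(\xi'(0)-Q)+\int_0^\rho\xi''\Gamma,\qquad\int_0^\rho\frac1\Gamma\ge\frac\rho\gamma.$$
By (B2), the bound is at most $\ell_*\pm v^\top\Lambda^I(v)-\gamma Q/2-\rho/(2\gamma)$, which is the expression in (b). A finite net of values of $v$ and the Lipschitz bound on $H_D$ give uniformity. □

The next lemma is the construction of Subag (2021), with additional orthogonality constraints.

**Lemma 5.** *Fix $D$, an integer $r$, and $\epsilon>0$. W.p.a.1 the following holds for either sign, every $\|v\|\le1$, and every subspace $U\ni v$ of dimension at most $r$. There is $z\perp U$ with $\|v+z\|=1$ and*
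$$\pm\big(H_D(v+z)-H_D(v)\big)\ge\int_{\|v\|^2}^1\sqrt{\xi_D''}-\epsilon.$$

*Proof.* At a fixed $u$, the Hessian restricted to $u^\perp$ is a Gaussian orthogonal ensemble matrix with limiting spectral edges $\pm2\xi_D''(\|u\|^2)^{1/2}$. Its empirical spectral law leaves any fixed neighborhood of the semicircle law with probability $e^{-\Omega(p^2)}$ (Ben Arous and Guionnet, 1997).

Fix an integer $S$. Take a union bound over a net of size $e^{O(p)}$, and use the bound on third derivatives. W.p.a.1, at every $u$ in the ball, $\pm\nabla^2H_D(u)$ has at least $r+S$ eigenvalues above $2\xi_D''(\|u\|^2)^{1/2}-\epsilon$.

Starting from $v$, take $S$ steps of squared length $(1-\|v\|^2)/S$. Choose each step in the span of these eigenvectors, orthogonal to $U$ and to all previous steps. Choose its sign so that the first-order gain is nonnegative. By Taylor's formula, the total gain is at least a Riemann sum for the integral, minus $\epsilon/2+C_DS^{-1/2}$. Take $S$ large. □

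Let $\mathcal M_K$ be the set of networks $K^{-1}\sum_{j\le K}\pm\delta_{w_j}$, with arbitrary signs and unit vectors $w_j$.

**Lemma 6.** *Let $H,H'$ be centered Gaussian fields on the unit sphere. Suppose that their variances are $O(1/p)$, their covariances differ uniformly by $o(1/p)$, and their increments have variance at most $C\|w-w'\|^2/p$. For fixed $K$ and any nonempty deterministic sets $\mathcal A_p\subset\mathcal M_K$,*
$$\sup_{\mu\in\mathcal A_p}\mu(H)-\sup_{\mu\in\mathcal A_p}\mu(H')\xrightarrow{\rm P}0.$$

*Proof.* Round each atom to an $\epsilon$-net. By Dudley's bound, this changes the expected suprema by $O(\epsilon\sqrt{\log(3/\epsilon)})$. The rounded family has $N\le(2(3/\epsilon)^p)^K$ members.

Chatterjee (2005) shows that the expected maxima of two centered Gaussian $N$-vectors differ by at most $\sqrt{a\log N}$, where $a$ is the largest difference between their increment variances. Here $a=o(1/p)$. Finally, each supremum has variance $O(1/p)$. Let $p\to\infty$ and then $\epsilon\downarrow0$. □

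**Lemma 7.** *Let $p\to\infty$, $p/n\to0$, and $k\to\infty$. Define $h_0,\zeta_0,\bar\ell_0$ as in Section A.6.*

*(a) $\bar\ell_0\xrightarrow{\rm P}\ell_*$.*

*(b) If random networks satisfy $|\mu_n|=1$ and $\mu_n(h_0)\xrightarrow{\rm P}\ell_*$, then $\|F_{\mu_n}\|^2\ge\nu-o_{\rm P}(1)$ and $\mu_n(\zeta_0^\top w)\xrightarrow{\rm P}\gamma/2$.*

*(c) There are such networks with at most $k$ atoms and $\|F_{\mu_n}\|^2\xrightarrow{\rm P}\nu$.*

*Proof.* Let $H=H_D$, where $D\to\infty$ so slowly that Lemmas 4 and 5 hold for every fixed choice of their other parameters. By monotone convergence, $\xi$ may replace $\xi_D$ in Lemma 5. Write $m_I^\pm$ for the vector of the first $I$ coordinates of $m^\pm$.

*Step 1: near-maximizers of $H$.* Lemma 4(b) with $I=0$ gives $\max|H|\le\ell_*+o_{\rm P}(1)$. We claim that for all $I$ and $\epsilon$ there is $\delta>0$ such that, w.p.a.1,
$$\pm H(w)\ge\ell_*-\delta\quad\Longrightarrow\quad\|E^\top w-m_I^\pm\|\le\epsilon.\tag{B5}$$
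We argue by induction on $I$. The vector $\Lambda^I(E^\top w)$ depends only on the first $I-1$ coordinates, so it is close to $\pm m_I^\pm/\gamma$. The latter has squared length strictly below $\rho_0/\gamma^2=\xi'(\rho_0)$. Lemma 4(b) therefore applies and gives (B5).

*Step 2: three statements about suprema.* First, take $I=1$ in (B5). Near-maximizers of $\pm H$ have $Z^\top w$ close to $\pm\gamma/2$. For every $\epsilon>0$ and all sufficiently small $|a|$, it follows that
$$\max_w|H(w)+aZ^\top w|\le\ell_*+a\gamma/2+\epsilon|a|+o_{\rm P}(1).\tag{B6}$$

Second, for $\|v\|\le1$ let $\phi_v(x)=\mathbb E_G\,\sigma(v^\top x+\sqrt{1-\|v\|^2}\,G)$, with $G\sim\mathcal N(0,1)$. Then $\langle\phi_v,\phi_{v'}\rangle=\xi(v^\top v')$. Put $\Psi=(\phi_{Em_I^+}-\phi_{Em_I^-})/2$.

By (B4), $\|\Psi\|^2$ is close to $\nu$ for large $I$. By (B5), so is $\pm\langle\Psi,\sigma_w\rangle$ for every near-maximizer $w$ of $\pm H$. If $|\mu|=1$ and $\mu(H)$ is close to $\ell_*$, Markov's inequality places almost all of its weight on such neurons. Cauchy–Schwarz with $\Psi$ then shows that for each $\epsilon>0$ there is $\delta>0$ such that, w.p.a.1,
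$$\sup\{\mu(H):\mu\in\mathcal M_K,\ \|F_\mu\|\le\sqrt\nu-\epsilon\}\le\ell_*-\delta.\tag{B7}$$

Third, apply Lemma 5 $K$ times from each of $Em_I^+$ and $Em_I^-$, with the corresponding sign. Choose each increment orthogonal to the columns of $E$ and to all earlier increments. By Lemma 4(a), the resulting neurons satisfy
$$\pm H\ge\|m_I^\pm\|^2/\gamma+\int_{\|m_I^\pm\|^2}^1\sqrt{\xi''}-o_{\rm P}(1).$$
As $I\to\infty$, the deterministic part tends to $\ell_*$. The inner products of distinct neurons tend to $\rho_0$ for equal signs and to $r_0$ for opposite signs. Hence
$$\sup\{\mu(H):\mu\in\mathcal M_{2K},\ \|F_\mu\|^2\le\nu+1/K\}\xrightarrow{\rm P}\ell_*.\tag{B8}$$

*Step 3: transfer to the data.* Given $X$, the field $h_0+a\zeta_0^\top w$ is Gaussian. By (B1), its covariance differs from that of $H+aZ^\top w$ by $o_{\rm P}(1/p)$. Lemma 6 therefore transfers (B6)–(B8) to $(h_0,\zeta_0)$.

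Part (a) follows from (B6) with $a=0$ and (B8). Applying (B6) with both signs of $a$ gives the second assertion of (b).

For the first assertion of (b), sample $K$ signed atoms from $\mu_n$ with probabilities $|a_j|$. Their average $\mu'$ satisfies $\mathbb E\|F_{\mu'}-F_{\mu_n}\|^2\le1/(2K)$. Its nonnegative deficit $\bar\ell_0-\mu'(h_0)$ has mean $o_{\rm P}(1)$. By Markov's inequality, some draw has squared distance at most $2/K$ and deficit $o_{\rm P}(1)$. Then (B7) gives $\|F_{\mu_n}\|\ge\sqrt\nu-\epsilon-\sqrt{2/K}$ w.p.a.1, for arbitrary $\epsilon$ and $K$.

Finally, (c) follows from (B8) and (b) by letting $K\le k/2$ grow sufficiently slowly. □
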